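# Static Factoring in Bayes Networks as an A Priori Optimization Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The distributions of a belief network can be factored once, before anything is observed, or anew for each set of observations. We determine how much the first choice can lose when variables are observed independently at random and observations are used by instantiation, without removal of barren nodes. From a factoring of dimensionality $k$ for one random observation pattern, a simple algorithm constructs a fixed elimination order. On any network with $n$ variables, this order has dimensionality $O(k\log^2 n/\varepsilon)$ with high probability on a new pattern whose odds of observation are larger by a factor $1+\varepsilon$, where $0<\varepsilon\le1$. Separate examples show that the factor $\log^2 n$ and the factor $1/\varepsilon$ are each necessary. If all variables are observed at a common rate, the extra observations can be dispensed with: for all rates outside a set of small measure, some fixed order is with high probability within a polylogarithmic factor of the median optimal dimensionality.

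KEYWORDS: ***belief network, probabilistic inference, optimal factoring, static factoring, a priori optimization, treewidth, percolation***

## 1. STATIC AND DYNAMIC FACTORING IN BELIEF NETWORKS

A belief network represents a joint distribution as a product of conditional probability tables. To compute the probability of some observations, one substitutes the observed values and sums the product over the remaining variables. A *factoring* specifies the order in which tables are multiplied and variables are summed out. Its *dimensionality* is the largest number of variables in any table that it handles, and its cost is exponential in this number. Li and D'Ambrosio [10] formulated efficient inference as the search for a good factoring.

They also distinguished two kinds of strategy [10, Section 4.3.2]. A *static* strategy fixes an ordering off line, as in clique-tree methods [9] and in the partition tree of symbolic probabilistic inference [15]. A *dynamic* strategy waits for the observations. Different observations leave very different graphs, so a static ordering may rule out the good factorings. They left open how large this loss is.

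Later work has approached the issue from several sides. Lazy propagation [11] makes some decisions at query time inside a fixed clique tree. Chavira, Allen, and Darwiche [4] compile a network together with its evidence. Aslay et al. [1] choose tables to precompute for a distribution of queries, given the elimination order. Bacchus, Dalmao, and Pitassi [2] separate static from dynamic orders in backtracking search, where the order reacts to assigned values. We know of no earlier bound, for arbitrary networks, that compares one fixed order with the best factoring for a random set of observed variables.

We give such bounds under two assumptions. First, variables are observed independently, each with its own probability. Second, the dynamic strategy factors the whole instantiated product, without removing *barren* nodes, which are unobserved nodes with no observed descendant. There are no such nodes when all leaves are observed. Let $k$ be the dimensionality of a factoring for one sampled pattern, and let $0<\varepsilon\le1$.

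1. An order computed from that sample has dimensionality $O(k\log^2n/\varepsilon)$ with high probability when the odds of observation are multiplied by $1+\varepsilon$ (Theorem 1). If all observation probabilities are bounded away from zero, one factor $\log n$ improves to $\log(\log n/\varepsilon)$ (Theorem 2).
2. For a common observation rate outside a small exceptional set, a polylogarithmic factor suffices without changing the rate (Theorem 3).
3. The factor $\log^2n$ in Theorem 1 is optimal for constant $\varepsilon$ (Theorem 4). The factor $1/\varepsilon$ is also necessary, and without extra observations every fixed order may need dimensionality $n^{\Omega(1)}$ where dynamic factoring needs 3 (Theorem 5).

The problem belongs to a priori optimization [3]. The idea of building a fixed solution from one sample was used for the traveling salesman problem by Shmoys and Talwar [16]. Our algorithm combines nested dissection [6] with the search rule of invasion percolation [17]. Its analysis borrows two further ideas from percolation theory: the coupling of two nearby densities, known as sprinkling [7], and the resampling of an unexplored region, as used by Duminil-Copin and Tassion [5].

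## 2. THE STATIC FACTORING PROBLEM

### 2.1. An Example

Call a variable *latent* if it is never observed. Take $N$ latent variables. For each pair of them, add a *connector* variable that shares one table with each member of the pair.

Suppose that the only unobserved connectors are those attached to one latent variable $x$. The remaining graph is a tree, and dimensionality 2 suffices. Now fix any elimination order, and let $x$ be its first latent variable. When $x$ is summed out, its table contains, for every other latent variable $y$, either $y$ or the connector of $x$ and $y$. The dimensionality is therefore at least $N$.

Thus no fixed order is good for all observation patterns. We ask instead for an order that is good for most of them.

### 2.2. The Static-Factoring Problem

Let $G$ be a graph on $V=\{1,\dots,n\}$, with $n\ge2$. For $R\subseteq V$, let $G[R]$ be the induced subgraph, let $N(R)$ be the set of neighbors of $R$ outside $R$, and let $N[R]=R\cup N(R)$. A *pattern* is a set $H\subseteq V$, interpreted as the set of unobserved variables.

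DEFINITION 2.1 *Let $\pi$ be an order of $V$ and $H$ a pattern. For $v\in H$, let $R_v$ be the component of $v$ in the graph induced by $v$ and the members of $H$ that precede it. Put*

$$\dim(\pi,H)=1+\max_{v\in H}|N(R_v)\cap H|,\qquad d(H)=\min_\pi\dim(\pi,H), \tag{1}$$

*where a maximum over the empty set is 0.*

DEFINITION 2.2 (SFP) *Given numbers $p_v\in[0,1]$, let the random pattern $H$ contain each $v$ independently with probability $p_v$. For $\varepsilon\ge0$, the $\varepsilon$-shifted pattern $H'$ contains each $v$ independently with probability*

$$p'_v=\frac{p_v}{1+\varepsilon(1-p_v)}. \tag{2}$$

*The* static-factoring problem *is to find one order $\pi$ for which $\dim(\pi,H')$ is, with high probability, comparable to the typical value of $d(H)$.*

The shift (2) multiplies the odds of observation, $(1-p_v)/p_v$, by $1+\varepsilon$. Latent variables remain latent, and variables that are always observed remain so.

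### 2.3. Mapping between SFP and Probabilistic Inference

For a belief network, let $G$ be the moral graph, in which two variables are adjacent if they occur in a common table. Instantiating the observed variables leaves $G[H]$.

An order $\pi$ gives a factoring for every pattern. We take the unobserved variables in order, multiply the tables containing the current variable, and sum that variable out. The product formed for $v$ involves exactly $\{v\}\cup(N(R_v)\cap H)$ [14]. This factoring therefore has dimensionality $\dim(\pi,H)$.

Conversely, the variable sets of the tables in any factoring form a tree decomposition of $G[H]$. Since $d(H)$ is the treewidth of $G[H]$ plus one, it is the least dimensionality of any factoring. Thus $d(H)$ describes an ideal dynamic strategy. A query on a set $Q$ of target variables is answered by postponing those variables, which adds at most $|Q|$ to the dimensionality.

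Every graph arises in this way. Make its vertices roots, and give the two ends of each edge a common child that is always observed. We may therefore describe examples by graphs and omit these children.

### 2.4. Some Results for the SFP

A *cut* of an order divides it into an initial segment of *early* variables and a final segment of *late* variables.

LEMMA 1 *The function $\dim(\pi,H)$ is nondecreasing in $H$. If, for some cut, a connected set of early variables in $H$ has $W$ late neighbors in $H$, then $\dim(\pi,H)>W$.*

Proof The set $N(R_v)\cap H$ consists of the members of $H$ that follow $v$ and are adjacent to $R_v$. It can only grow with $H$. For the second statement, let $v$ be the last variable of the connected set. Then $R_v$ contains that set, and all late variables follow $v$. ■

The next lemma is the main tool. Suppose that the variables carry independent random *labels*, and that the label of $v$ determines whether $v\in H$. A *search* reads labels one at a time. It chooses the next variable, and decides when to stop, from the labels already read. Let $T$ be the set of variables that it reads. We say that $T$ is *sealed by* $X$ if $X\subseteq T$ and no variable of $(T\cap H)\setminus X$ has a neighbor outside $T$.

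A sealed set may have a very large boundary, made up of variables that happen to be observed. In an independent pattern, many of these will be unobserved. Nevertheless, no single component outside $T$ is likely to meet many of them.

LEMMA 2 *Fix a search, a set $X$, and a variable $v$. Let $H'$ be an $\varepsilon$-shifted pattern independent of the labels. Let $\mathcal E$ be the event that $T$ is sealed by $X$ and $v\in H'\setminus T$. On $\mathcal E$, let $R$ be the component of $v$ in $G[H'\setminus T]$, and put $Z=|(N(R)\cap H')\setminus X|$. Then*

$$\mathrm E\big[(1+\varepsilon)^Z\,\mathbf 1_{\mathcal E}\big]\le1. \tag{3}$$

*In particular, $\Pr(\mathcal E\text{ and }Z\ge K)\le(1+\varepsilon)^{-K}$.*

Proof The number $Z$ counts the members of $H'$ in $B=(N(R)\cap T)\setminus X$. Given the history of the search, both $\mathcal E$ and $B$ depend only on $H'\setminus T$. Averaging over $H'\cap T$ turns the left side of (3) into

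$$\mathrm E\Big[\mathbf 1_{\mathcal E}\prod_{c\in B}(1+\varepsilon p'_c)\Big]. \tag{4}$$

Form $\widetilde H\subseteq H$ by keeping each $c\in H$ independently with probability $p'_c/p_c$. Given the history, the unread labels still have their original independent distributions. Hence $\widetilde H\setminus T$ and $H'\setminus T$ have the same conditional distribution. We may therefore evaluate (4) with $\mathcal E$, $R$, and $B$ defined from $\widetilde H$ in place of $H'$.

Let $R^*$ be the component of $v$ in $G[\widetilde H\setminus X]$, or the empty set if there is none. Put $D=N(R^*)\setminus X$. On $\mathcal E$, every member of $B$ has a neighbor outside $T$, so sealing gives $B\cap H=\emptyset$. It follows that $R$ has no neighbor in $\widetilde H\setminus X$. Thus $R=R^*$ and $B=D\cap T$. The random variable in (4) is consequently at most

$$\Phi=\prod_{c\in D\cap T}(1+\varepsilon p'_c)\,\mathbf 1[c\notin H].$$

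Now condition on $\widetilde H$. This fixes $D$ and leaves the labels independent. Every $c\in D$ lies outside $\widetilde H$, so by (2),

$$\Pr(c\notin H\mid\widetilde H)=\frac{1-p_c}{1-p'_c}=\frac1{1+\varepsilon p'_c}.$$

Each factor of $\Phi$ therefore has conditional mean 1 at the moment when the search reads its variable. The partial products form a martingale with at most $n$ steps, so $\mathrm E\Phi=1$. This proves (3), and Markov's inequality gives the last statement. ■

## 3. STATIC FACTORING FOR ARBITRARY BELIEF NETWORKS

### 3.1. The Sample-Ordering Algorithm

The input is a sampled pattern $H$ and a factoring for it, of dimensionality $k=k(H)$ with $1\le k\le n$. The factoring may come from any fixed rule, exact or heuristic.

Every connected set $C\subseteq H$ has a subset $Y(C)$ of at most $k$ variables whose removal leaves components of size at most $|C|/2$. Such a set is found by intersecting $C$ with a suitable bag of the tree decomposition [13]. We fix a rule for choosing it.

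Put $L=\lfloor\log_2n\rfloor+1$. The algorithm also accepts *thinning sets* $J_0,\dots,J_{L-1}\subseteq V$, which are empty except in Section 3.3.

1. Set $H_0=H$. For $i=0,\dots,L-1$, obtain $H_{i+1}$ from $H_i$ by removing $J_i$ and removing $Y(C)$ for every component $C$ of $G[H_i]$.
2. Give each $v\in H$ the label $h(v)=\max\{i:v\in H_i\}$. Give all other variables the label $-1$.
3. List the variables one at a time. Call a listed variable *active* if its label is nonnegative and it has an unlisted neighbor. If there are active variables, take those of highest label and list the smallest unlisted variable adjacent to one of them. Otherwise list the smallest unlisted variable.
4. Output the reverse of the list as the order $\pi$.

The algorithm runs in polynomial time. Components of $G[H_i]$ have at most $n/2^i$ variables, so $H_L$ is empty and all labels are below $L$.

Step 3 consults only the labels of listed variables. We cannot yet apply Lemma 2, because the separators make the labels dependent. We show that each prefix of the list depends on very few separators.

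For a variable $u$, define a second labeling $h^u$ by steps 1 and 2 with the same thinning sets, except that $Y(C)$ is removed only when $u\in C$. This uses at most $L$ separators, and the label $L$ may now occur.

LEMMA 3 *For every prefix $T$ of the list produced from $h$, there is a variable $u$ with the following properties. The set $T$ is also a prefix of the list produced from $h^u$, and no $c\in T$ with $h^u(c)=L$ has a neighbor outside $T$.*

Proof For any labeling and any $i\ge0$, an *$i$-piece* is a component of the graph induced by the variables with labels at least $i$.

Consider the moment just before the first variable $z$ of an $i$-piece $C$ is listed. No active variable has label at least $i$. Otherwise $z$ would be adjacent to such a variable, which would then be an earlier member of $C$.

After $z$ is listed, $C$ contains an active variable until all of $N[C]$ has been listed. The members of $N(C)$ have labels below $i$. By induction, throughout this period all active variables with labels at least $i$ lie in $C$, and only members of $N[C]$ are listed. Call this period the *run* of $C$. At its end, the listed set has been enlarged by exactly the missing members of $N[C]$, and no member of $C$ is active. Hence replacing the labels in $C$ by any other labels of at least $i$ changes the list only within the run.

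Now consider the moment when exactly $T$ has been listed. Let $u$ be an active variable of highest label, or any variable if none is active. A piece that contains an active variable is in its run, so it contains $u$. Every piece $C$ not containing $u$ therefore satisfies

$$C\cap T=\emptyset\quad\text{or}\quad N[C]\subseteq T. \tag{5}$$

Consider the $i$-pieces of $h$ that do not contain $u$ and for which either $i=0$ or the enclosing $(i-1)$-piece contains $u$. These pieces are pairwise disjoint and nonadjacent. The two constructions treat pieces containing $u$ identically. Thus $h$ and $h^u$ agree outside the pieces under consideration, and on each such $i$-piece both labelings are at least $i$.

Change $h$ to $h^u$ on these pieces, one at a time. By (5), each affected run lies wholly inside $T$ or wholly after it, so $T$ remains a prefix. Finally, every variable with $h^u$-label $L$ lies in one of these pieces, and (5) gives the second property. ■

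### 3.2. Arbitrary Observation Probabilities

THEOREM 1 *Let $G$ and $(p_v)$ be arbitrary, and let $\varepsilon,t>0$. Compute $\pi$ from a random pattern $H$ with empty thinning sets, and let $H'$ be an independent $\varepsilon$-shifted pattern. With probability at least $1-e^{-t}$ over $H$ and $H'$,*

$$\dim(\pi,H')\le 1+kL+\frac{(kL+3)\ln(n+1)+t}{\ln(1+\varepsilon)},\qquad k=k(H). \tag{6}$$

*For $\varepsilon\le1$, the right side is $O((k\log^2n+t)/\varepsilon)$.*

Proof A *$k$-plan* consists of a set $X\subseteq V$, a map $g:X\to\{0,\dots,L-1\}$ taking each value at most $k$ times, and an integer $0\le j<n$. There are at most $n(n+1)^{kL}$ such plans.

A fixed plan defines a search whose readings are the indicators of membership in $H$. The search performs $j$ steps of the listing rule. It treats a listed variable $c$ as having label $g(c)$ if $c\in X$, label $L$ if $c\in H\setminus X$, and label $-1$ otherwise.

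Let $K_k$ denote the fraction in (6). Apply Lemma 2 with $K=K_k$ to every $k\le n$, every $k$-plan, and every variable $v$. The total probability of the exceptional events is at most

$$\sum_{k=1}^n n^2(n+1)^{kL}(1+\varepsilon)^{-K_k}\le e^{-t}.$$

Suppose that none of them occurs. Take $v\in H'$, and let $T$ be the set listed before $v$. Since $\pi$ reverses the list, $R_v$ is the component of $v$ in $G[H'\setminus T]$.

Choose $u$ by Lemma 3. Let $X$ consist of the members of $T$ whose $h^u$-labels lie in $\{0,\dots,L-1\}$, and let $g$ record those labels. As there is no thinning, each of these labels occurs on at most one separator. Hence $(X,g,|T|)$ is a $k(H)$-plan. Its search reads exactly $T$, and $T$ is sealed by $X$. Therefore

$$|N(R_v)\cap H'|\le |X|+K_k\le kL+K_k.$$

This holds for every $v\in H'$, which proves (6). ■

The algorithm in Theorem 1 needs to know neither the probabilities nor $\varepsilon$.

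The theorem also yields a single deterministic order. Suppose that $\Pr(d(H)\le k)\ge1/2$. Supply optimal factorings, take $t=\ln2n$, and average over the samples with $d(H)\le k$. For $0<\varepsilon\le1$, some order then satisfies $\dim(\pi,H')=O(k\log^2n/\varepsilon)$ with probability at least $1-1/n$.

### 3.3. Observation Probabilities Bounded Away from Zero

One logarithm in (6) pays for naming the variables of a separator. If every variable has a fair chance of being observed, we can instead treat a separator as a moderately unlikely outcome of random thinning.

THEOREM 2 *Suppose that every variable is observed with probability at least $q>0$, and let $0<\varepsilon\le1$ and $t>0$. There is a random choice of thinning sets such that, for an independent $\varepsilon$-shifted pattern $H'$, with probability at least $1-e^{-t}$,*

$$\dim(\pi,H')\le1+\frac{2\big(kL\ln(8L/(\varepsilon q))+4\ln n+t\big)}{\ln(1+\varepsilon)},\qquad k=k(H). \tag{7}$$

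Proof Define $\eta$ by $(1+\eta)^{2L}=1+\varepsilon$, so that $\varepsilon/(4L)\le\eta\le1$. Let $p_v^{(i)}$ result from $p_v$ by $i$ successive $\eta$-shifts. Put $v$ into $J_i$, independently of everything else, with probability

$$\frac{\eta(1-p_v^{(i)})}{1+\eta(1-p_v^{(i)})}\ \ge\ \gamma,\qquad\text{where }\gamma=\frac{\varepsilon q}{8L}.$$

Removing $J_i$ from a pattern with probabilities $p^{(i)}$ gives a pattern with probabilities $p^{(i+1)}$.

Let $h^\circ$ be the labeling obtained by thinning alone, with no separators removed. Its labels are independent. The variables with label $L$ form a pattern with probabilities $p^{(L)}$, and $H'$ has the distribution of an $\varepsilon'$-shift of that pattern, where $1+\varepsilon'=\sqrt{1+\varepsilon}$.

Call a labeling *$K$-bad* if its list has a prefix $T$ such that:

- no member of $T$ with label $L$ has a neighbor outside $T$; and
- some component of $G[H'\setminus T]$ has at least $K$ neighbors in $H'$.

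Apply Lemma 2 to the pattern of variables with label $L$, with $X=\emptyset$, for each prefix length and each variable. It shows that $h^\circ$ is $K$-bad with probability at most $n^2(1+\varepsilon)^{-K/2}$.

Fix $H$ and $u$. The construction of $h^u$ differs from that of $h^\circ$ only in forcing at most $k(H)$ removals at each level. Given the preceding levels, thinning would perform these removals with probability at least $\gamma^{k(H)}$, independently of the other removals. Hence each value of $h^u$ has at most $\gamma^{-k(H)L}$ times its probability as a value of $h^\circ$. Both labelings are independent of $H'$. Consequently, for each $k$,

$$\Pr\big(k(H)=k\text{ and some }h^u\text{ is }K\text{-bad}\big)\le n^3\gamma^{-kL}(1+\varepsilon)^{-K/2}.$$

When $K$ is the fraction in (7), the right side is $e^{-t}/n$. Sum over $k$. If no $h^u$ is $K$-bad, Lemma 3 gives $|N(R_v)\cap H'|<K$ for every $v\in H'$, which proves (7). ■

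We can now remove the shift altogether for most observation rates. Suppose that every variable is observed with the same probability $q$. Let $\kappa(q)$ be the least integer $k$ with $\Pr(d(H)\le k)\ge1/2$.

THEOREM 3 *For every graph and every $0<\delta<1$, there is a set of rates of measure at most $\delta$ with the following property. For each $q\in(0,1)$ outside this set, some order $\pi_q$ satisfies*

$$\dim(\pi_q,H)=O\!\left(\kappa(q)\,\frac{L^2\ln(L/\delta)}{\delta}\right)$$

*with probability at least $1-1/n$, where $H$ is drawn at the same rate $q$.*

Proof Put $\Delta=\delta/(2L)$. The function $\kappa$ is nonincreasing and takes values in $[1,n]$. Therefore

$$\int_\Delta^1\big(\log_2\kappa(q-\Delta)-\log_2\kappa(q)\big)\,dq\le\Delta\log_2n\le\delta/2.$$

The rates with $\kappa(q-\Delta)>2\kappa(q)$ thus have measure at most $\delta/2$. Exclude them, together with all rates below $\delta/2$.

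For any remaining $q$, apply Theorem 2 at rate $q-\Delta\ge\delta/4$, with optimal factorings, $\varepsilon=\Delta$, and $t=\ln2n$. The sample has $k(H)\le2\kappa(q)$ with probability at least $1/2$. By averaging, some order meets the stated bound on the shifted pattern with probability at least $1-1/n$.

The odds of observation at rate $q$ are at least $1+\Delta$ times those at rate $q-\Delta$. A pattern at rate $q$ can therefore be coupled to lie inside the shifted pattern. Lemma 1 completes the proof. ■

## 4. LIMITS OF STATIC FACTORING

### 4.1. Both Logarithms Are Necessary

The example for $\log^2n$ combines two effects. A dynamic strategy can cut a long path wherever the observations happen to make it thin. It can also locate a few random links that would otherwise join separate parts of the computation. A static strategy can do neither.

We first construct a skeleton. For large even $k$, take a 3-regular graph on $k$ vertices in which every set $S$ of at most $k/2$ vertices has at least $\alpha|S|$ boundary edges. Such graphs exist for an absolute constant $0<\alpha\le1$ [8]. Take also the complete ternary tree with $m=(3^s-1)/2$ nodes, where $s$ is largest subject to $m\le k^{1/5}$.

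The *skeleton* is the Cartesian product of these graphs. It has one copy of the regular graph at each tree node, and copies at adjacent nodes are joined by a perfect matching. Its maximum degree is 7.

LEMMA 4 *For large $k$, every set $\Gamma$ of skeleton vertices with $\big||\Gamma|-mk/2\big|\le7k$ has at least $\alpha ks/20$ boundary edges.*

Proof Suppose otherwise. Let $f(x)$ be the fraction of the copy at tree node $x$ that belongs to $\Gamma$. Counting boundary edges within copies and between copies gives

$$\sum_x\min\{f(x),1-f(x)\}\le s/20,\qquad\sum_{\text{tree edges }xy}|f(x)-f(y)|\le s/20.$$

The set $F=\{x:f(x)>1/2\}$ then has $b\le s/4$ boundary edges in the tree, and $\big||F|-m/2\big|\le s/20+7$.

The number $|F|$ is a signed sum of at most $b+1$ subtree sizes, each of the form $(3^i-1)/2$. Hence, for large $s$, some signed sum $S$ of at most $b+1$ powers of 3 satisfies $|S-3^s/2|\le s$. By canceling opposite terms and combining three equal terms, write $S=\sum_i c_i3^i$ with $|c_i|\le2$ and at most $b+1$ nonzero coefficients.

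Suppose that $c_{i-1}=0$ for some $s/2\le i\le s$. Then $S$ is within $3^{i-1}$ of a multiple of $3^i$, whereas $3^s/2$ is at distance $3^i/2$ from the nearest such multiple. This gives $|S-3^s/2|\ge3^i/6>s$, which is impossible. Thus $b+1\ge s/2$, a contradiction. ■

THEOREM 4 *For every large even $k$, there are a graph with $n=k^{\Theta(1)}$ vertices and probabilities $(p_v)$ such that $d(H)=O(k)$ with probability $1-o(1)$. Yet, for every order $\pi$ and every $0\le\varepsilon\le1$, we have $\dim(\pi,H')=\Omega(k\log^2n)$ with probability $1-o(1)$.*

Proof Put $\ell=\lceil200\ln k\rceil$, and subdivide each skeleton edge by $k2^\ell$ new vertices. Replace every vertex by a *cell*. This is a clique consisting of one latent variable and $\ell$ *coins*, which are variables with $p_v=1/2$. Join adjacent cells completely. Cells at skeleton vertices are *branch cells*.

Between each pair of branch cells, add $\lceil k^{5/2}\rceil$ *links*. A link consists of two adjacent new variables, each with $p_v=k^{-2}$. One is joined to the whole first cell and the other to the whole second cell. The resulting graph has $k^{\Theta(1)}$ vertices.

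*The dynamic bound.* The expected number of links lying wholly in $H$ is at most $2m^2k^{1/2}=o(k)$. With probability $1-o(1)$, there are at most $k$ such links, and every subdivided edge has an interior cell all of whose coins are observed. Choose one such cell on each edge, and call its latent variable the *gate* of that edge.

For each tree node, form a bag containing the gates of all skeleton edges with an end in its copy. These bags have at most $7k$ members, and each gate lies in one bag or in two adjacent bags.

The cells between a branch cell and its gates form a tree of cells. Decompose it using bags of two adjacent cells. For each attached link variable in $H$, add a bag containing that variable and the branch cell. Add the at most seven gates to all these bags, and attach the result to the bag of the corresponding tree node. Finally, add to every bag the at most $2k$ variables of links lying wholly in $H$. Restricted to $H$, this is a tree decomposition of $G[H]$ with bags of size $O(k+\ell)=O(k)$.

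*The static bound.* By Lemma 1 it suffices to take $\varepsilon=1$. A coin then lies in $H'$ with probability $1/3$, and a link variable with probability at least $k^{-2}/2$. By the Chernoff bound, any fixed set of at least $\ell/2$ coins has at least $\ell/12$ members in $H'$, except with probability $e^{-\ell/48}\le k^{-4}$. We will use this for $o(k^2)$ sets, all determined by $\pi$.

For a cut of $\pi$, call a cell *hard* if its latent variable and more than half of its coins are late. Call it *soft* if its latent variable is late but the cell is not hard. A *region* is a component formed by nonhard cells in the subdivided skeleton. It is *large* if it contains at least $k$ branch cells. There are at most $m$ large regions. Let $\Gamma$ be the set of their branch cells.

Advancing the cut by one variable makes at most one cell nonhard, and enlarges $\Gamma$ by at most $7k$. We can therefore fix a cut at which Lemma 4 applies. Put

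$$W=\lfloor\alpha ks\ell/1680\rfloor=\Theta(k\log^2n).$$

In each of three cases we find, with probability $1-o(1)$, a connected early set in $H'$ with at least $W$ late neighbors in $H'$.

First suppose that some region has at least $W$ soft cells. Take a connected set of its cells containing exactly $W$ soft cells. With high probability, each of these has an early coin in $H'$. The early members of $H'$ in the chosen cells then form a connected set adjacent to $W$ late latent variables.

We may now assume that every region has fewer than $W$ soft cells. By the same argument, with high probability each large region contains a connected early set in $H'$ that meets all its cells.

Next suppose that some cell in $\Gamma$ has at least $4Wk^2$ late link variables attached. With high probability at least $W$ of them lie in $H'$, as required.

Otherwise, consider two large regions. At least $k^{9/2}$ links join them, and at most $4Wmk^3=o(k^{9/2})$ of these contain a late variable. Each remaining link lies wholly in $H'$ with probability at least $k^{-4}/4$, independently. Except with probability $m^2e^{-\Omega(\sqrt k)}$, the connected sets of all large regions are therefore joined into one connected early set.

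Follow each boundary edge of $\Gamma$ from its end in $\Gamma$. It must meet a hard cell, and the first such cell is adjacent to a large region. A cell is obtained from at most seven edges, so Lemma 4 gives at least $\alpha ks/140$ distinct hard cells. With high probability, each has at least $\ell/12$ late coins in $H'$. These are the required $W$ neighbors, and Lemma 1 finishes the proof. ■

### 4.2. The Extra Observations Are Necessary

We return to the example of Section 2.1, with the connectors observed at a nearly critical rate.

THEOREM 5 *For every large integer $a$, there are a graph with $n=\Theta(a^{25})$ vertices and probabilities $(p_v)$ such that $d(H)\le3$ with probability $1-o(1)$. Yet, for every order $\pi$ and every $0\le\varepsilon\le1/a$, we have $\dim(\pi,H')=\Omega(a)$ with probability $1-o(1)$.*

Proof Take $a^5$ disjoint copies of the example, each with $N=a^{10}$ latent variables. Give every connector the probability $p=(1-1/a)/N$. In each copy, the unobserved connectors are the edges of a binomial random graph on the latent variables.

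A component with two cycles contains a path together with two further edges, each joining an end of the path to a vertex of the path. The probability that this occurs in any copy is at most

$$a^5\sum_{j\ge1}j^2N^jp^{j+1}\le 2a^8/N=o(1).$$

Otherwise $G[H]$ has treewidth at most 2, and $d(H)\le3$.

For the lower bound, take $\varepsilon=1/a$ and consider one copy. Given a cut, call a pair of distinct latent variables *blocked* if either of them, or their connector, is late. Moving the cut by one variable changes the blocked fraction by at most $2/N$. We can thus fix a cut at which the blocked fraction $\beta$ of the $N^2$ ordered pairs lies between $1/(8a)$ and $1/(4a)$.

Call a sequence $x_0,\dots,x_j$ of distinct latent variables, with $2\le j\le a$, *useful* if its last consecutive pair is blocked and its other consecutive pairs are not. We claim that a uniformly random sequence of any such length is useful with probability at least $1/(100a)$.

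To see this, first choose the entries independently. Call a variable *heavy* if it is blocked with more than $N/2$ others. At most a fraction $2\beta$ of the variables are heavy. By symmetry, with probability at least $(\beta-4\beta^2)/2\ge\beta/3$, the last pair is blocked and $x_{j-1}$ is not heavy. Given such a last pair, some earlier pair is blocked with probability at most $1/2+a\beta\le3/4$. Requiring distinct entries changes the probability by at most $(a+1)^2/N$. Since $\beta/12\ge1/(96a)$, the claim follows.

The random graph defined by $H'$ has edge probability $\lambda/N$, where $1-2/a\le\lambda\le1$. Choose a root uniformly, and put $m=a^2$. By the formulas of Cayley and Stirling, its component is a tree with $m$ vertices with probability at least

$$\binom{N-1}{m-1}m^{m-2}\Big(\frac\lambda N\Big)^{m-1}\Big(1-\frac\lambda N\Big)^{mN}=\Omega\big(m^{-3/2}(\lambda e^{1-\lambda})^m\big)=\Omega(a^{-3}).$$

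Condition on this event. The component is then a uniform random tree. Its expected number of vertices at distance $j$ from the root is $(j+1)\prod_{i=1}^j(1-i/m)$ [12], which is at least $j/4$ for $j\le a$. Thus on average at least $a^2/8$ vertices have distance between 2 and $a$.

Given the shape of the rooted tree, its vertices are distinct latent variables chosen uniformly. The number $U$ of useful paths starting at the root therefore has mean at least $a/800$. Since $U\le a^2$, we have $U\ge a/1600$ with conditional probability at least $1/(1600a)$.

Each useful path supplies a different late neighbor of the root's early component: its last connector if that is late, and its last vertex otherwise. By Lemma 1, one copy forces dimensionality $\Omega(a)$ with probability $\Omega(a^{-4})$. The $a^5$ copies are independent, so at least one does so with probability $1-o(1)$. ■

### 4.3. Discussion

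The assumption about barren nodes cannot be dropped. Take $N$ latent roots $x_1,\dots,x_N$. For each $c$, add a chain $z_{c,1},\dots,z_{c,N}$ in which the parents of $z_{c,i}$ are $x_c$, $x_i$, and its predecessor in the chain. Only the last node of each chain is ever observed, with probability $(\ln N)/N$.

After barren nodes are removed, the number $r$ of remaining chains is $O(\log N)$ with high probability. Let the $i$th bag contain $x_i$ together with $x_c$, $z_{c,i-1}$, and $z_{c,i}$ for all remaining chains. These bags give dimensionality at most $3r+1$.

For any fixed order, however, some remaining chain has $x_c$ among the first half of the roots, with high probability. This variable is adjacent to all other roots, so the order has dimensionality at least $N/2$. The same holds after any constant change in the odds. A dynamic strategy can therefore gain much more from removing barren nodes than from instantiating observed ones.

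Our upper bounds concern dimensionality, which is the exponent of the numerical cost. For bounded domains and constant $\varepsilon$, they show that polylogarithmic dynamic dimensionality gives quasi-polynomial static inference. They do not give a polynomial relation between the two costs, and Theorem 4 shows that none holds in general.

Theorems 4 and 5 use latent variables and unequal probabilities. We do not know whether Theorems 2 and 3 are optimal, or whether one example can force the factors $\log^2n$ and $1/\varepsilon$ together.

## 5. CONCLUSIONS

We have studied static factoring as an a priori optimization problem. Under independent observations used by instantiation, one factored sample determines an order that serves almost all slightly more observed patterns, on every network. For a constant shift of the odds with $0<\varepsilon\le1$, the worst-case loss in dimensionality is $\Theta(\log^2n)$. At a common observation rate, the loss is polylogarithmic without any shift, outside a small set of rates. Polynomial losses in dimensionality do occur near critical observation rates and when barren nodes are removed.
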